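# A renewal approximation for the $L^p$-quantile estimator of the tail index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail index $\gamma$ of a heavy-tailed distribution can be estimated by counting the observations that exceed a high empirical $L^p$-quantile. Existing limit theorems for this estimator are Gaussian, keep $p$ fixed, and require moments of order $2(p-1)$ in both tails. We consider independent observations from a continuous distribution. When the right tail has a density, we bound the Kolmogorov distance between the count and the first passage time of an explicit random walk. The bound is non-asymptotic, holds for all $p>1$ without moment assumptions, and has a constant depending only on $\gamma$. It implies a Berry–Esseen inequality that is uniform as $p\downarrow1$. When its bias terms vanish asymptotically, it also gives the limit behaviour of the estimator for every $p>1$, and confidence intervals that shrink to $\gamma$ even where the estimator is inconsistent. For $p<1+1/(2\gamma)$ and a locally regular right tail, we further obtain necessary and sufficient conditions for asymptotic normality with the usual rate and variance, the left tail being arbitrary.

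**Keywords.** Berry–Esseen bound, expectiles, heavy tails, $L^p$-quantiles, renewal theory, tail index.

## 1 Introduction

Design levels in hydrology and capital requirements in insurance are quantiles that often lie beyond the largest observation. When the survival function is regularly varying with index $-1/\gamma<0$, they can be reached by extrapolation (Weissman, 1978), with an accuracy governed by the estimation of the tail index $\gamma$. The reference estimator is that of Hill (1975); de Haan and Ferreira (2006) describe many others.

A more recent approach relies on $L^p$-quantiles (Chen, 1996). These minimize an asymmetric power loss, and include quantiles ($p=1$) and the expectiles of Newey and Powell (1987) ($p=2$). Daouia et al. (2019) showed that the $L^p$-quantile of level $\alpha\to1$ is exceeded with probability equivalent to $g_p(\gamma)(1-\alpha)$, for an explicit function $g_p$. Girard, Stupfler and Usseglio-Carleve (2020) inverted this relation to obtain a location and scale invariant estimator of $\gamma$. Their Theorem 1 proves its asymptotic normality under a second-order condition, three bias conditions, and the restriction

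$$1<p<1+\frac1{2(\gamma\vee\gamma_\ell)},\tag{1.1}$$

where $\gamma_\ell$ is the index of the left tail. Later work on this methodology has addressed covariates (Girard et al., 2021), bias reduction (Girard et al., 2022; Stupfler and Usseglio-Carleve, 2023) and serial dependence (Davison et al., 2023). To our knowledge, all available limit theorems for this estimator are Gaussian, concern a fixed $p$, assume moments of order $2(p-1)$, and come without an error bound.

For independent data, we improve Theorem 1 of Girard et al. (2020) in two ways.

First, we replace the Gaussian limit by an approximation that covers all $p>1$. The estimator is a function of a count. If the right tail has a density, the law of this count differs from that of a renewal count by at most a constant multiple of three explicit bias terms and an exponentially small remainder (Theorem 1). When this bound tends to zero, Gaussian, stable and Mittag-Leffler limits follow, and a single confidence interval is asymptotically valid in all these regimes.

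Second, for $p<1+1/(2\gamma)$ and under a local regularity condition on the right tail, we determine exactly when the Gaussian conclusion holds (Theorem 2). The sufficiency part contains the asymptotic normality result of Girard et al. (2020). It allows heavier left tails and, for some distributions, faster rates.

Several ingredients are classical. The limit laws of renewal counts go back to Feller (1949), and comparisons of upper order statistics with exact Pareto samples are developed in Reiss (1989). David (1962) studied the number of observations above a Gaussian sample mean, and Holzmann and Klar (2016) found stable limits for sample expectiles of fixed level. As in Girard et al. (2020), we turn an event on the count into a comparison between an order statistic and the empirical $L^p$-quantile. We then condition on that order statistic, which avoids any limit theory for the $L^p$-quantile itself.

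Section 2 fixes the framework. Section 3 states the results, including a bias-corrected variant of the estimator. All proofs are in the Appendix. Dependent data and data-driven choices of $p$ are not treated.

## 2 Setting, notations and assumptions

Throughout, $Y_1,\dots,Y_n$ are independent copies of a variable $Y$ with **continuous** distribution function $F$, survival function $\bar F$ and quantile function $q$. We write $x_+=x\vee0$, $x_-=(-x)\vee0$ and, for $p>1$ and $\alpha_n\in(0,1)$,

$$r=p-1,\qquad k=n(1-\alpha_n),\qquad q_n=q(\alpha_n),\qquad h(y)=(1+y)^r-1.$$

The sequence $(\alpha_n)$ is *intermediate* if $k\to\infty$ and $k/n\to0$. The empirical $L^p$-quantile $\hat q_n^{(p)}(\alpha_n)$ is the unique zero of the continuous, strictly decreasing function

$$H_n(t)=\alpha_n\sum_{i=1}^n(Y_i-t)_+^r-(1-\alpha_n)\sum_{i=1}^n(t-Y_i)_+^r.$$

Let $E_1,E_2,\dots$ be independent standard exponential variables. The function

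$$g_p(\theta)=\frac{\Gamma(1/\theta)}{\Gamma(1+r)\Gamma(1/\theta-r)}=\frac1{\mathbb E[(e^{\theta E_1}-1)^r]}$$

is a decreasing bijection from $(0,1/r)$ onto $(0,\infty)$. The estimator of Girard et al. (2020) is

$$\hat\gamma^{(p)}_{\alpha_n}=g_p^{-1}(N_n/k),\qquad N_n=\#\{i:Y_i>\hat q_n^{(p)}(\alpha_n)\}.$$

With $\Psi$ the digamma function, we set, when $r\gamma<1$,

$$g=g_p(\gamma),\qquad\kappa_p=-\frac{g_p'(\gamma)}{g_p(\gamma)}=\frac{\Psi(1/\gamma)-\Psi(1/\gamma-r)}{\gamma^2},$$

and, when $2r\gamma<1$,

$$\sigma_p^2=\frac{g^2}{g_{2p-1}(\gamma)}-1,\qquad v_p(\gamma)=\frac{\sigma_p^2}{g\kappa_p^2}.$$

Thus $(e^{\gamma E_1}-1)^r$ has mean $1/g$ and standard deviation $\sigma_p/g$. The usual tail conditions are the following.

$\mathcal C_1(\gamma)$: for all $z>0$, $\bar F(yz)/\bar F(y)\to z^{-1/\gamma}$ as $y\to\infty$.

$\mathcal C_2(\gamma,\rho,A)$: for some $\rho\le0$ and some function $A$ of constant sign tending to $0$,

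$$\lim_{y\to\infty}\frac{\bar F(yz)/\bar F(y)-z^{-1/\gamma}}{A(1/\bar F(y))}=z^{-1/\gamma}\,\frac{z^{\rho/\gamma}-1}{\gamma\rho},\qquad z>0,$$

the right-hand side being defined by continuity at $\rho=0$.

Theorem 1 of Girard et al. (2020) assumes $\mathcal C_2(\gamma,\rho,A)$, a left tail that is light ($\gamma_\ell=0$) or regularly varying with index $-1/\gamma_\ell$, inequality (1.1), and the convergence of

$$\sqrt kA(n/k),\quad\sqrt k\left(\frac{\mathbb E[Y_+\mathbb 1_{\{Y_+<q_n\}}]}{q_n}\vee\bar F(q_n)\right),\quad\sqrt k\left(\frac{\mathbb E[Y_-\mathbb 1_{\{Y_-<q_n\}}]}{q_n}\vee F(-q_n)\right).\tag{2.1}$$

It concludes that $\sqrt k(\hat\gamma^{(p)}_{\alpha_n}-\gamma)$ has a Gaussian limit with variance $v_p(\gamma)$.

In Section 3.2 we use a weaker, local condition on the right tail.

$\mathcal L(\alpha_n)$: for every $M>0$,

$$\sqrt k\sup_{y\ge q_n/M}\ \sup_{|s|\le M/\sqrt k}\left(\frac y{q_n}\right)^{-1/(4\gamma)}\left|\frac{\bar F(ye^s)}{\bar F(y)}-e^{-s/\gamma}\right|\to0.$$

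By Lemma 3, it holds under $\mathcal C_2(\gamma,\rho,A)$ if $\sqrt kA(n/k)=O(1)$. It holds for *every* intermediate sequence under the von Mises condition, that is, if $F$ eventually has a density $f$ with $yf(y)/\bar F(y)\to1/\gamma$.

Finally, for any $\theta>0$ and integer $j\ge0$, define

$$S_j(\theta)=\sum_{i=1}^j(e^{\theta E_i}-1)^r,\qquad c_j=k\,\frac{n-j-1}{n-k},\qquad G_\theta(j)=\mathbb P(S_j(\theta)\ge c_j).$$

Then $G_\theta$ is the distribution function of the first time at which the random walk with steps $(e^{\theta E_i}-1)^r+k/(n-k)$ reaches the level $c_0$. It depends only on $(\theta,p,k,n)$ and can be simulated.

## 3 Main results

### 3.1 Renewal approximation

Our first result holds at a fixed sample size and puts no upper limit on $p$.

**Theorem 1.** *Let $\gamma>0$, $\omega=2^{4+1/\gamma}$ and $1\le k\le n/(2\omega)$. Assume that $u_n=q(1-\omega k/n)>0$ and that, on $[u_n,\infty)$, $\bar F$ is positive and $F$ has a density $f$. Set*

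$$\varepsilon_n=\operatorname*{ess\,sup}_{y\ge u_n}\left|\frac{\gamma yf(y)}{\bar F(y)}-1\right|,$$

$$\mathcal E_n(p)=\sqrt k\,\varepsilon_n+\sqrt k\,\mathbb E\left[1\wedge\frac{Y_+}{u_n}\right]+\mathbb E\left[n\wedge\frac{\sqrt k\,h(Y_-/u_n)}{r}\right]+e^{-k/4}.$$

*There is a constant $C_\gamma$, depending only on $\gamma$, such that for all $p>1$,*

$$\sup_{j\ge0}\left|\mathbb P(N_n\le j)-G_\gamma(j)\right|\le C_\gamma\,\mathcal E_n(p).$$

The first three terms of $\mathcal E_n(p)$ are counterparts of the three sequences in (2.1). If $Y\ge0$, the bound does not depend on $p$, so the approximation is uniform over $p\in(1,\infty)$. Since $\bar F(u_n)=\omega k/n$, we always have

$$k^{3/2}/n\le\mathcal E_n(p).\tag{3.1}$$

In particular, $\mathcal E_n(p)\to0$ forces $(\alpha_n)$ to be intermediate.

Little is needed for the bound to vanish. Suppose that the von Mises condition holds and that $\mathbb E[Y_-^s]<\infty$ for some $s\in(r/(1+r\gamma),r]$. For fixed $k$, we have $u_n=n^{\gamma+o(1)}$, and so

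$$\mathbb E[n\wedge(Y_-/u_n)^r]\le n^{1-s/r}u_n^{-s}\,\mathbb E[Y_-^s]\to0.$$

The first three terms of $\mathcal E_n(p)$ then tend to $0$, and a diagonal argument gives an intermediate sequence with $\mathcal E_n(p)\to0$. As $r/(1+r\gamma)<1/\gamma$, this covers every $p>1$ whenever the left tail is no heavier than the right one.

We first draw the consequences in the Gaussian range. Let $\Phi$ be the standard normal distribution function.

**Corollary 1.** *Let $\delta\in(0,1]$ and $\bar p>1$ satisfy $(2+\delta)(\bar p-1)\gamma<1$. Under the assumptions of Theorem 1, for all $p\in(1,\bar p]$,*

$$\frac c{1+r\sqrt k}\le\sup_{x\in\mathbb R}\left|\mathbb P\left(\sqrt{\frac k{v_p(\gamma)}}\,(\hat\gamma^{(p)}_{\alpha_n}-\gamma)\le x\right)-\Phi(x)\right|\le C\left(\mathcal E_n(p)+k^{-\delta/2}+\frac1{r\sqrt k}\right),$$

*where $c,C>0$ depend only on $(\gamma,\bar p,\delta)$. In particular, if $p_n\downarrow1$ and $\mathcal E_n(p_n)\to0$, then*

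$$\sqrt k\,(\hat\gamma^{(p_n)}_{\alpha_n}-\gamma)\xrightarrow{d}\mathcal N\left(0,\ \gamma^4\,\frac{\Psi'(1)+\Psi'(1/\gamma)}{\Psi'(1/\gamma)^2}\right)$$

*if and only if $(p_n-1)\sqrt k\to\infty$.*

A choice such as $p_n=1+k^{-1/4}$ therefore needs no prior upper bound on $\gamma$, unlike a choice based on (1.1). The next result covers all the remaining values of $p$. For $a\in(0,1)\cup(1,2)$, let $Z_a$ be the stable variable with $\mathbb E[e^{-sZ_a}]=\exp(-\Gamma(1-a)s^a)$, $s\ge0$.

**Corollary 2.** *Fix $p\ge1+1/(2\gamma)$ and put $a=1/(r\gamma)$. Suppose that the assumptions of Theorem 1 hold for large $n$ and that $\mathcal E_n(p)\to0$.*

i) *If $a=2$, then $\sqrt{k/\log k}\,(\hat\gamma^{(p)}_{\alpha_n}-\gamma)\xrightarrow{d}\mathcal N(0,g/\kappa_p^2)$.*

ii) *If $1<a<2$, then $k^{1-1/a}(\hat\gamma^{(p)}_{\alpha_n}-\gamma)\xrightarrow{d}g^{1/a}Z_a/\kappa_p$.*

iii) *If $a=1$, then $(\gamma-\hat\gamma^{(p)}_{\alpha_n})\log k\xrightarrow{\mathbb P}\gamma$.*

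iv) *If $a<1$, then $k^{1-a}(1-r\hat\gamma^{(p)}_{\alpha_n})\xrightarrow{d}Z_a^{-a}$, a scaled Mittag-Leffler variable.*

The regime depends on the unknown $\gamma$, which makes these limits awkward to use. Inverting $G_\theta$ avoids the difficulty. Since $G_\theta(j)$ is nondecreasing in $\theta$, the set

$$I_n=\{\theta>0:\ G_\theta(N_n)>\tau/2\ \text{ and }\ G_\theta(N_n-1)<1-\tau/2\}$$

is an interval for each $\tau\in(0,1)$.

**Corollary 3.** *Under the assumptions of Theorem 1, for all $p>1$,*

$$\mathbb P(\gamma\in I_n)\ge1-\tau-2C_\gamma\mathcal E_n(p).$$

*If $p>1$ is fixed and $\mathcal E_n(p)\to0$, then $\mathbb P(I_n\subset(\gamma-\eta,\gamma+\eta))\to1$ for every $\eta>0$.*

This includes the case $p>1+1/\gamma$, where the population $L^p$-quantile does not exist and $\hat\gamma^{(p)}_{\alpha_n}$ converges to $1/r\neq\gamma$.

### 3.2 Necessary and sufficient conditions for asymptotic normality

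We now fix $p$, drop the density assumption and allow for bias. The left tail is arbitrary. Its influence is described exactly by two conditions:

$$\mathbb E\left[n\wedge(Y_-/q_n)^{r}\right]\to0,\tag{3.2}$$

$$\mathbb E\left[n\wedge\left\{(1-\alpha_n)(Y_-/q_n)^{2r}\right\}\right]\to0.\tag{3.3}$$

Both hold for all intermediate sequences if $\mathbb E[Y_-^{2r}]<\infty$.

**Proposition 1.** *Assume $\mathcal C_1(\gamma)$, let $1<p<1+1/\gamma$ and let $(\alpha_n)$ be intermediate. Then $\hat\gamma^{(p)}_{\alpha_n}\xrightarrow{\mathbb P}\gamma$ if and only if (3.2) holds.*

To measure the bias without assuming moments, let $y_n$ be the quantile of order $1-1/n$ of $Y_-$, put $Y^{[n]}=Y\vee(-y_n)$, and define for large $t$

$$\beta_n(t)=\frac{\alpha_n\,\mathbb E[(Y-t)_+^r]}{(1-\alpha_n)\,\mathbb E[(t-Y^{[n]})_+^r]}-1.$$

**Theorem 2.** *Let $1<p<1+1/(2\gamma)$, let $(\alpha_n)$ be intermediate, and assume $\mathcal C_1(\gamma)$ and $\mathcal L(\alpha_n)$. Let $b\in\mathbb R$, let $\gamma_n\to\gamma$ be deterministic, and let $t_n$ satisfy $\bar F(t_n)=(1-\alpha_n)g_p(\gamma_n)$. Then*

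$$\sqrt k\,(\hat\gamma^{(p)}_{\alpha_n}-\gamma_n)\xrightarrow{d}\mathcal N(b,v_p(\gamma))\tag{3.4}$$

*if and only if (3.2) and (3.3) hold and $\sqrt k\,\beta_n(t_n)\to\kappa_pb$.*

*Moreover, (3.4) holds with $b=0$ for some sequence $\gamma_n\to\gamma$ if and only if (3.2) and (3.3) hold.*

For a regularly varying left tail, this gives a sharp threshold.

**Corollary 4.** *In the setting of Theorem 2, suppose that $y\mapsto F(-y)$ is regularly varying with index $-1/\gamma_\ell<0$ and that $\log k/\log n\to\zeta\in[0,1)$. Put*

$$\chi=(1-\zeta)\gamma+\frac{2-\zeta}{2(p-1)}.$$

*If $\gamma_\ell<\chi$, then (3.4) holds with $b=0$ for some $\gamma_n\to\gamma$. If $\gamma_\ell>\chi$, it holds for no such sequence.*

The threshold equals $\gamma+1/(p-1)$ at $\zeta=0$, and approaches the value $1/(2(p-1))$ of (1.1) only as $\zeta\uparrow1$. For instance, the expectile-based estimator ($p=2$) can be asymptotically normal when $Y$ has no mean, and hence no expectile.

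Under the second-order condition the bias can be made explicit. Let

$$K_p=g^{1-\rho}\int_0^\infty rz^{r-1}(1+z)^{-1/\gamma}\,\frac{(1+z)^{\rho/\gamma}-1}{\gamma\rho}\,dz.$$

**Corollary 5.** *Assume $\mathcal C_2(\gamma,\rho,A)$ and $1<p<1+1/(2\gamma)$. Let $(\alpha_n)$ be intermediate with $\sqrt kA(n/k)\to\lambda\in\mathbb R$. Let $\bar F(t_n)=(1-\alpha_n)g$ and*

$$\Delta_n=\alpha_n-\mathbb E[(1-Y^{[n]}/t_n)_+^r].$$

*Then $\sqrt k(\hat\gamma^{(p)}_{\alpha_n}-\gamma)\xrightarrow{d}\mathcal N(b,v_p(\gamma))$ if and only if (3.2) and (3.3) hold and $\sqrt k\Delta_n\to\kappa_pb-\lambda K_p$.*

Let us compare this with Theorem 1 of Girard et al. (2020). Their assumptions give $\mathbb E[Y_-^{2r}]<\infty$, hence (3.2) and (3.3). By the Cauchy–Schwarz inequality, replacing $Y^{[n]}$ by $Y$ then changes $\Delta_n$ by $O(n^{-1/2})$, so that

$$\Delta_n=\int_0^1r(1-z)^{r-1}\bar F(t_nz)\,dz-(1-\alpha_n)-\int_0^\infty r(1+z)^{r-1}F(-t_nz)\,dz+o(k^{-1/2}).$$

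By Karamata's theorem, $\sqrt k$ times each of these three terms is asymptotically a constant multiple, possibly zero, of the second or third sequence in (2.1). Thus $\sqrt k\Delta_n$ converges, and their asymptotic normality result follows.

If $\gamma\vee\gamma_\ell<1$, the three terms add up to $rg^\gamma(\mathbb E[Y]+o(1))/q_n$, which gives their bias. If $\gamma>1$, the first two add up to $\{rgB(r,1-1/\gamma)-1+o(1)\}(1-\alpha_n)$, with $B$ the Beta function. Their constant $b_p^{(2)}$ has $+g$ in place of $-1$ and appears to need this correction.

Corollary 5 also lets the two tails offset each other, which (2.1) does not. Take a Student distribution with $\nu>2$ degrees of freedom, and $p<1+\nu/2$. Here $\gamma=1/\nu$, $A(s)$ is asymptotically proportional to $s^{-2/\nu}$, and a Taylor expansion with dominated convergence gives

$$\Delta_n=-\{r(r-1)\mathbb E[Y^2]/2+o(1)\}\,t_n^{-2}+o(k^{-1/2}).$$

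One may therefore take $k=n^{4/(\nu+4)}$, and the estimator is asymptotically normal at the rate $n^{2/(\nu+4)}$. Conditions (2.1) limit the rate to $n^{1/(\nu+2)}$. For $\nu=4$, these rates are $n^{1/4}$ and $n^{1/6}$.

### 3.3 Bias correction

The left tail and the term $\Delta_n$ can be eliminated, at the cost of location invariance. The equation $H_n(t)=0$ reads $\sum_i(Y_i-t)_+^r=(1-\alpha_n)\sum_i|Y_i-t|^r$. Replace its right-hand side by $kt^r$, and let $\check q_n$ be the unique positive solution of

$$\sum_{i=1}^n(Y_i/t-1)_+^r=k.$$

Put $\check N_n=\#\{i:Y_i>\check q_n\}$ and $\check\gamma^{(p)}_{\alpha_n}=g_p^{-1}(\check N_n/k)$. If no observation is positive, set $\check N_n=0$ and $\check\gamma^{(p)}_{\alpha_n}=1/r$. This correction is in the spirit of Girard et al. (2022) and Stupfler and Usseglio-Carleve (2023), and the resulting statistic is closely related to the residual estimators of Segers (2001).

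**Corollary 6.** i) *Under the assumptions of Theorem 1, for all $p>1$,*

$$\sup_{j\ge0}\left|\mathbb P(\check N_n\le j)-\mathbb P(S_j(\gamma)\ge k)\right|\le C_\gamma\left(\sqrt k\,\varepsilon_n+e^{-k/4}\right).$$

ii) *Under the assumptions of Corollary 5, and whatever the left tail,*

$$\sqrt k\,(\check\gamma^{(p)}_{\alpha_n}-\gamma)\xrightarrow{d}\mathcal N(\lambda K_p/\kappa_p,\ v_p(\gamma)).$$

The bias-corrected estimator in Corollary 2 of Girard et al. (2020) is analysed under $\gamma<-\rho$ and $\sqrt k/q_n=O(1)$, which together force $\lambda=0$. Part ii) allows $\lambda\ne0$. When $\rho<0$, it therefore covers the levels that minimize the asymptotic mean squared error.

## 4 Appendix

### 4.1 Preliminary results

We write $\hat\gamma$ for $\hat\gamma^{(p)}_{\alpha_n}$. We may take $Y_i=q(1-V_i)$ with independent standard uniform $V_i$, so that $\bar F(Y_i)=V_i$. Order statistics are denoted by $Y_{i,n}$ and $V_{i,n}$. For $1\le j\le n-1$, set

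$$\hat t=Y_{n-j,n},\qquad\mathcal F_j=\sigma(V_{j+1,n},\dots,V_{n,n}),\qquad T_j=\sum_{i=1}^j\left(\frac{Y_{n-i+1,n}}{\hat t}-1\right)^r,$$

the last quantity being used only on $\{\hat t>0\}$. Recall that, given $V_{j+1,n}=V$, the smaller and the larger uniforms form two independent ordered samples, uniform on $(0,V)$ and on $(V,1)$ respectively. For $t>0$, define

$$\Pi_n(t)=\frac1n\sum_{i=1}^n\left\{1-\left(1-\frac{(Y_i)_+}t\right)_+^r\right\},\qquad\Xi_n(t)=\frac1n\sum_{i=1}^nh\left(\frac{(Y_i)_-}t\right).$$

Both are nonincreasing in $t$. Moreover, $\operatorname{Var}\Pi_n(t)\le1/n$ and

$$\pi(t):=\mathbb E\,\Pi_n(t)=\int_0^1r(1-z)^{r-1}\bar F(tz)\,dz\to0\quad\text{as }t\to\infty.$$

Since $0\le yh'(y)\le(r\vee1)h(y)$, we also have

$$h(y)\le h(cy)\le c^{r\vee1}h(y),\qquad c\ge1,\ y\ge0.\tag{4.1}$$

The first lemma expresses the law of the estimator through the sums $T_j$.

**Lemma 1.** *For $\theta\in(0,1/r)$, $\hat\gamma\ge\theta$ if and only if $N_n\le\lfloor kg_p(\theta)\rfloor$. On $\{\hat t>0\}$,*

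$$N_n\le j\iff T_j\ge\frac k{n-k}\sum_{i=1}^n\left(1-\frac{Y_i}{\hat t}\right)_+^r=\frac k{\alpha_n}\left\{1-\Pi_n(\hat t)+\Xi_n(\hat t)\right\}.$$

*Proof.* The first claim holds because $g_p$ is decreasing. Next, $N_n\le j$ is equivalent to $\hat t\le\hat q_n^{(p)}(\alpha_n)$, hence to $H_n(\hat t)\ge0$. Divide by $\alpha_n\hat t^{\,r}$. ∎

The second lemma is the source of the uniformity in $p$. It converts a change of level into a change of tail index, whose effect is bounded independently of $r$.

**Lemma 2.** *For all $\theta>0$, $s\ge0$ and $x\in\mathbb R$,*

$$S_j(\theta e^s)\ge e^{rs}S_j(\theta)\qquad\text{and}\qquad\left|\mathbb P(S_j(\theta e^s)\ge x)-\mathbb P(S_j(\theta)\ge x)\right|\le s\sqrt j/2.$$

*Proof.* By convexity, $e^{cy}-1\ge c(e^y-1)$ for $c\ge1$ and $y\ge0$, which gives the first inequality. The Hellinger affinity of the exponential laws with means $\theta$ and $\theta e^s$ is $1/\cosh(s/2)$. The total variation distance between their $j$-fold products is thus at most

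$$\{1-\cosh(s/2)^{-2j}\}^{1/2}\le\{2j\log\cosh(s/2)\}^{1/2}\le s\sqrt j/2.$$

The two sums are the same function of these two samples. ∎

**Lemma 3.** *Let $(\alpha_n)$ be intermediate. Then $\mathcal L(\alpha_n)$ holds under the von Mises condition, and also under $\mathcal C_2(\gamma,\rho,A)$ with $\sqrt kA(n/k)=O(1)$.*

*Proof.* In the first case, $\log\{\bar F(ye^s)/\bar F(y)\}=-s(1/\gamma+o(1))$ uniformly over the range in $\mathcal L(\alpha_n)$.

In the second case, the convergence in $\mathcal C_2$ is locally uniform and its limit vanishes at $z=1$. The absolute value in $\mathcal L(\alpha_n)$ is therefore $o(|A(1/\bar F(y))|)$, uniformly over that range. The function $|A(1/\bar F(\cdot))|$ is regularly varying with index $\rho/\gamma\le0$. Potter's bounds thus give $|A(1/\bar F(y))|\le C|A(n/k)|(y/q_n)^{1/(4\gamma)}$ for $y\ge q_n/M$ and large $n$. ∎

The last two lemmas deal with the right and left tails in turn. We use the Lyapunov bound (Petrov, 1975, Chapter V): for $\delta\in(0,1]$, the Kolmogorov distance between $\Phi$ and a standardized sum of $j$ i.i.d. variables is at most $Cj^{-\delta/2}$ times the standardized absolute moment of order $2+\delta$.

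**Lemma 4.** *Assume $\mathcal C_1(\gamma)$ and $r\gamma<1$, and let $j\to\infty$ with $j/n\to0$. Put $\mu(y)=\mathbb E[(Y/y-1)^r\mid Y>y]$. Then $\mu(y)\to1/g$ as $y\to\infty$, and $T_j/j\xrightarrow{\mathbb P}1/g$. If $2r\gamma<1$, then*

$$W_n=\frac{\sqrt j}{\sigma_p}\left(\frac{T_j}{j\mu(\hat t)}-1\right)\quad\text{satisfies}\quad\sup_z|\mathbb P(W_n\le z\mid\mathcal F_j)-\Phi(z)|\xrightarrow{\mathbb P}0.$$

*Proof.* As $y\to\infty$, the law of $(Y/y-1)^r$ given $Y>y$ converges weakly to that of $(e^{\gamma E_1}-1)^r$. By Potter's bounds, its moments of any order less than $1/(r\gamma)$ stay bounded, and hence converge. Given $\mathcal F_j$, $T_j$ is a sum of $j$ independent variables with this law at $y=\hat t$, and $\hat t\xrightarrow{\mathbb P}\infty$. The weak law of large numbers for uniformly integrable arrays and the Lyapunov bound give the result. ∎

**Lemma 5.** *Assume $\mathcal C_1(\gamma)$, let $(\alpha_n)$ be intermediate, and let $t_n/q_n$ be bounded away from $0$ and $\infty$. Put $\xi_n=\mathbb E[h((Y_-\wedge y_n)/t_n)]$.*

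i) *Condition (3.2) is equivalent to $\Xi_n(t_n)\xrightarrow{\mathbb P}0$, and it implies $\xi_n\to0$.*

ii) *Condition (3.3) is equivalent to the existence of constants $d_n$ such that $\sqrt k(\Xi_n(t_n)-d_n)\xrightarrow{\mathbb P}0$. One may then take $d_n=\xi_n$.*

*Proof.* Let $R_n=h(Y_-/t_n)$. On $\{Y_-\le q_n\}$, both $R_n$ and $(Y_-/q_n)^r$ are uniformly bounded and tend to $0$ pointwise. On $\{Y_->q_n\}$, their ratio is bounded away from $0$ and $\infty$. Hence

$$(3.2)\iff\mathbb E[n\wedge R_n]\to0,\qquad(3.3)\iff\mathbb E[n\wedge(kR_n^2/n)]\to0.$$

Note also that $\mathbb P(Y_->y_n)\le1/n\le\mathbb P(Y_-\ge y_n)$.

i) We have $\mathbb E[e^{-\Xi_n(t_n)}]=(1-\mathbb E[1-e^{-R_n/n}])^n$. This tends to $1$ if and only if $n\mathbb E[1-e^{-R_n/n}]\to0$, that is, if and only if $\mathbb E[n\wedge R_n]\to0$. In that case, $1\wedge\{h(y_n/t_n)/n\}\le\mathbb E[n\wedge R_n]\to0$. Thus $h(y_n/t_n)\le n$ eventually, and $\xi_n\le\mathbb E[n\wedge R_n]\to0$.

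ii) The variable $\sqrt k\,\Xi_n(t_n)$ is a sum of $n$ independent copies of $X_n=\sqrt kR_n/n$. By the degenerate convergence criterion (Gnedenko and Kolmogorov, 1954), such sums can be centred so as to tend to $0$ in probability if and only if

$$n\mathbb E[1\wedge(X_n-\operatorname{med}X_n)^2]\to0.$$

Here $n(\operatorname{med}X_n)^2=o(k/n)$. The criterion therefore reduces to $n\mathbb E[1\wedge X_n^2]\to0$, which is (3.3).

Assume that it holds. Then $n\mathbb P(X_n>z)\to0$ for every $z>0$. Truncation at $1$ and Chebyshev's inequality give $\sqrt k\,\Xi_n(t_n)-n\mathbb E[X_n\wedge1]\xrightarrow{\mathbb P}0$. The number $x_n=\sqrt k\,h(y_n/t_n)/n$ tends to $0$, because $1\wedge x_n^2\le n\mathbb E[1\wedge X_n^2]$. Finally,

$$n\mathbb E[X_n\wedge1]-\sqrt k\,\xi_n=\int_{x_n}^1n\mathbb P(X_n>z)\,dz\to0,$$

since the integrand is at most $1$ and tends to $0$ pointwise. ∎

### 4.2 Proofs of main results

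#### 4.2.1 Proof of Theorem 1

In this proof, $C$ denotes constants depending only on $\gamma$. We may assume $\varepsilon_n\le1/2$, the bound being trivial otherwise. Integrating $f/\bar F$ and using $|\log(1\pm\varepsilon_n)|\le2\varepsilon_n$ gives

$$\left(\frac z{z'}\right)^{\gamma e^{-2\varepsilon_n}}\le\frac{q(1-z')}{q(1-z)}\le\left(\frac z{z'}\right)^{\gamma e^{2\varepsilon_n}},\qquad0<z'\le z\le\frac{\omega k}n.\tag{4.2}$$

*Step 1: reduction to $j\le J$.* Let $J=\lceil2^{1+1/\gamma}k\rceil$, so that $J+1\le\omega k/4\le n/8$ and $c_J\le k$. Each term of $S_J(\gamma)$ is at least $1$ with probability $2^{-1/\gamma}$, whatever $r$. A binomial variable with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$. Hence $G_\gamma(J)\ge1-e^{-k/4}$.

Both distribution functions vanish at $0$. By monotonicity, it is thus enough to treat $1\le j\le J$. Fix such a $j$, and put $V=V_{j+1,n}$ and $\Omega=\{V\le\omega k/(2n)\}\in\mathcal F_j$. The same binomial bound gives $\mathbb P(\Omega^c)\le e^{-\omega k/16}\le e^{-k}$. On $\Omega$, we have $\hat t\ge u_n>0$.

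*Step 2: conditioning.* On $\Omega$, define the $\mathcal F_j$-measurable variable

$$D=\frac1r\log\left\{\frac1{n-j-1}\sum_{i=1}^{n-j-1}\left(1-\frac{Y_{i,n}}{\hat t}\right)^r\right\}.$$

By Lemma 1, $N_n\le j$ if and only if $e^{-rD}T_j\ge c_j$. The variables $\log(V/V_{i,n})$, $i\le j$, form an ordered standard exponential sample independent of $\mathcal F_j$. Build $S_j(\cdot)$ from this sample. By (4.2) and the first part of Lemma 2,

$$S_j\left(\gamma e^{-2\varepsilon_n-|D|}\right)\le e^{-rD}T_j\le S_j\left(\gamma e^{2\varepsilon_n+|D|}\right).$$

The second part of Lemma 2, applied conditionally on $\mathcal F_j$, yields on $\Omega$

$$|\mathbb P(N_n\le j\mid\mathcal F_j)-G_\gamma(j)|\le\sqrt J\,\varepsilon_n+1\wedge\frac{\sqrt JD_+}2+\frac{\sqrt JD_-}2.\tag{4.3}$$

*Step 3: the positive part of $D$.* Since $\log x\le x-1$, $n-j-1\ge n/2$ and $\hat t\ge u_n$,

$$D_+\le\frac2{nr}\sum_{i=1}^nh\left(\frac{(Y_i)_-}{u_n}\right).$$

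The function $x\mapsto1\wedge x$ is subadditive on $[0,\infty)$, so

$$\mathbb E\left[\left(1\wedge\frac{\sqrt JD_+}2\right)\mathbb 1_\Omega\right]\le C\,\mathbb E\left[n\wedge\frac{\sqrt k\,h(Y_-/u_n)}r\right].\tag{4.4}$$

*Step 4: the negative part of $D$.* Jensen's inequality gives a bound that is free of $r$:

$$D_-\le\frac1{n-j-1}\sum_{i=1}^{n-j-1}-\log\left(1-\frac{(Y_{i,n})_+}{\hat t}\right).$$

Hence, on $\Omega$, where $V\le1/4$,

$$\mathbb E[D_-\mid V]\le\frac43\int_V^1-\log\left(1-\frac{q(1-z)_+}{\hat t}\right)dz.$$

For $V<z\le2V$, (4.2) gives $q(1-z)/\hat t\le(V/z)^{\gamma/3}$. This part of the integral is at most

$$V\int_1^2-\log(1-x^{-\gamma/3})\,dx=CV.$$

For $z>2V$, monotonicity gives $q(1-z)_+/\hat t\le2^{-\gamma/3}$, so the integrand is at most $C\{1\wedge(q(1-z)_+/u_n)\}$. Since $V\le\bar F(u_n)\le\mathbb E[1\wedge(Y_+/u_n)]$, we obtain

$$\mathbb E[D_-\mathbb 1_\Omega]\le C\,\mathbb E[1\wedge(Y_+/u_n)].\tag{4.5}$$

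Integrate (4.3) over $\Omega$, use (4.4) and (4.5), and add $\mathbb P(\Omega^c)$. ∎

#### 4.2.2 Proofs of Corollaries 1–3

*Proof of Corollary 1.* All constants here depend only on $(\gamma,\bar p,\delta)$. Let $\bar r=\bar p-1$ and let $\Theta\subset(0,1/\bar r)$ be a compact neighbourhood of $\gamma$. The function $(r,\theta)\mapsto\log g_p(\theta)$ is smooth on $[0,\bar r]\times\Theta$ and vanishes at $r=0$. Hence, uniformly on this set, $g_p\asymp1$, while $g_p-1$, $g_p'$ and $g_p''$ are $O(r)$. Also $\kappa_p\asymp r$, and $\kappa_p/r\to\Psi'(1/\gamma)/\gamma^2$ as $r\to0$.

We have $|y^r-1|/r\le|\log y|(1\vee y^{\bar r})$. The nondegenerate variables $\{(e^{\gamma E_1}-1)^r-1\}/r$ thus depend continuously on $r\in[0,\bar r]$ in $L^{2+\delta}$. Their value at $r=0$ is $\log(e^{\gamma E_1}-1)$, whose variance is $\Psi'(1)+\Psi'(1/\gamma)$. It follows that $\sigma_p\asymp r$, that $v_p(\gamma)\asymp1$ with the stated limit as $p\downarrow1$, and that the standardized moment of order $2+\delta$ of the terms of $S_j(\gamma)$ is bounded.

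For the upper bound, we may assume that $k$ is large. Let $|x|\le x_1\sqrt k$, with $x_1$ so small that $\theta=\gamma+x\sqrt{v_p(\gamma)/k}\in\Theta$. Put $j=\lfloor kg_p(\theta)\rfloor\asymp k$. Lemma 1, Theorem 1 and the Lyapunov bound give

$$\mathbb P(\hat\gamma\ge\theta)=1-\Phi(z)+O(\mathcal E_n(p)+k^{-\delta/2}),\qquad z=\frac{gc_j-j}{\sigma_p\sqrt j}.$$

The estimates on $g_p$ yield

$$c_j-k=O\left(\frac{(rk+1)k}n\right),\quad gk-j=\sigma_px\sqrt{gk}+O(rx^2+1),\quad\sqrt{\frac{gk}j}=1+O\left(\frac{|x|}{\sqrt k}+\frac1k\right).$$

Together with (3.1), this gives

$$|z-x|\le C\left(\frac{x^2}{\sqrt k}+\frac1{r\sqrt k}+\mathcal E_n(p)\right).$$

Decrease $x_1$ so that $Cx_1\le1/2$. Moving the argument of $\Phi$ from $x$ by at most $Cx^2/\sqrt k\le|x|/2$ changes its value by $O(x^2e^{-x^2/8}/\sqrt k)=O(k^{-1/2})$. As $\Phi$ is Lipschitz, the upper bound follows for $|x|\le x_1\sqrt k$. It extends to all $x$ by monotonicity, because $1-\Phi(x_1\sqrt k)=O(k^{-1/2})$.

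For the lower bound, the map $x\mapsto kg_p(\gamma+x\sqrt{v_p(\gamma)/k})$ is strictly monotone on $[0,x_1]$, with Lipschitz constant $O(r\sqrt k)$. Since $N_n$ is an integer, the standardized estimator has $O(1+r\sqrt k)$ possible values in $[0,x_1]$. Some subinterval of length at least $c/(1+r\sqrt k)$ thus carries no mass, while its Gaussian measure is at least a constant times its length.

The last assertion follows from the two bounds, with $\bar p$ close to $1$. ∎

*Proof of Corollary 2.* By (3.1), $c_j=k+o(\sqrt k)$ whenever $j=O(k)$. The terms of $S_j(\gamma)$ have survival function $(1+x^{1/r})^{-1/\gamma}\sim x^{-a}$. The classical limit theorems for sums (Feller, 1971, Chapters VII, XIII and XVII) therefore apply, as follows.

If $1<a\le2$, then $(S_j(\gamma)-j/g)/d_j\xrightarrow{d}Z_a$. Here $d_j=j^{1/a}$ for $a<2$, while for $a=2$ we take $d_j=\sqrt{j\log j}$ and $Z_2$ standard normal. Let $j=\lfloor kg_p(\gamma+xd_k/k)\rfloor$. Then $c_j-j/g=(\kappa_px+o(1))d_k$ and $d_j\sim g^{1/a}d_k$. Hence $G_\gamma(j)\to\mathbb P(g^{1/a}Z_a/\kappa_p\ge x)$. Lemma 1 and Theorem 1 give i) and ii).

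If $a=1$, then $S_j(\gamma)/(j\log j)\xrightarrow{\mathbb P}1$. Taking $j=\lfloor xk/\log k\rfloor$ in Theorem 1 shows that $N_n\log k/k\xrightarrow{\mathbb P}1$.

If $a<1$, then $S_j(\gamma)/j^{1/a}\xrightarrow{d}Z_a$. Taking $j=\lfloor xk^a\rfloor$ shows that $N_n/k^a\xrightarrow{d}Z_a^{-a}$.

Since $g_p(\theta)\sim1-r\theta$ as $\theta\uparrow1/r$, claims iii) and iv) follow. ∎

*Proof of Corollary 3.* The event $\{G_\gamma(N_n)\le\tau/2\}$ has the form $\{N_n\le j\}$ with $G_\gamma(j)\le\tau/2$. The event $\{G_\gamma(N_n-1)\ge1-\tau/2\}$ has the form $\{N_n>j'\}$ with $G_\gamma(j')\ge1-\tau/2$. Theorem 1 gives the coverage bound.

Let $\nu_n(\theta)$ have distribution function $G_\theta$. If $r\theta<1$, the law of large numbers gives $\nu_n(\theta)/k\xrightarrow{\mathbb P}g_p(\theta)$. As in the previous proof, $\nu_n(\theta)\log k/k\xrightarrow{\mathbb P}1$ if $r\theta=1$, and $\nu_n(\theta)/k^{1/(r\theta)}$ has a positive, finite weak limit if $r\theta>1$. For any $\theta<\theta'$, there are therefore integers $j_n$ with $G_\theta(j_n)\to0$ and $G_{\theta'}(j_n)\to1$.

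Apply this to the pairs $(\gamma-\eta,\gamma)$ and $(\gamma,\gamma+\eta)$, with $\eta<\gamma$. By Theorem 1, $G_{\gamma-\eta}(N_n)\xrightarrow{\mathbb P}0$ and $G_{\gamma+\eta}(N_n-1)\xrightarrow{\mathbb P}1$. Monotonicity in $\theta$ completes the proof. ∎

#### 4.2.3 Proof of Proposition 1

Fix $\theta\in(0,1/r)$ and let $j=\lfloor kg_p(\theta)\rfloor$. Regular variation gives $\hat t/q_n\xrightarrow{\mathbb P}g_p(\theta)^{-\gamma}$. By monotonicity and Markov's inequality, $\Pi_n(\hat t)\xrightarrow{\mathbb P}0$. Lemmas 1 and 4 show that, with probability tending to $1$,

$$\hat\gamma\ge\theta\iff\Xi_n(\hat t)\le g_p(\theta)/g-1+o_{\mathbb P}(1).$$

If (3.2) holds, then $\Xi_n(\hat t)\xrightarrow{\mathbb P}0$ by Lemma 5 and (4.1). The probability of this event tends to $1$ for $\theta<\gamma$ and to $0$ for $\theta>\gamma$, which is consistency.

Conversely, suppose that $\hat\gamma$ is consistent, and let $\theta<\gamma$. With probability tending to $1$, we have $\Xi_n(\hat t)\le2(g_p(\theta)/g-1)$ and $\hat t\le2g^{-\gamma}q_n$. By (4.1), this implies $\Xi_n(q_n)\le C(g_p(\theta)/g-1)$, with $C$ independent of $\theta$. Letting $\theta\uparrow\gamma$ gives $\Xi_n(q_n)\xrightarrow{\mathbb P}0$, and Lemma 5 gives (3.2). ∎

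#### 4.2.4 Proof of Theorem 2

Convergence (3.4) implies consistency, hence (3.2) by Proposition 1. We may therefore assume (3.2) throughout. Fix $x\in\mathbb R$, and put $m=kg_p(\gamma_n)=n\bar F(t_n)$ and $j=\lfloor kg_p(\gamma_n+x/\sqrt k)\rfloor$. Then

$$t_n/q_n\to g^{-\gamma},\qquad j/m=1-(\kappa_px+o(1))/\sqrt k.$$

*Step 1: replacing $\hat t$ by $t_n$.* We have $\bar F(\hat t)=V_{j+1,n}=\bar F(t_n)(1+O_{\mathbb P}(k^{-1/2}))$. For $t_n^\pm=t_ne^{\pm M/\sqrt k}$, condition $\mathcal L(\alpha_n)$ gives

$$\bar F(t_n^\pm)/\bar F(t_n)=1\mp(M/\gamma+o(1))/\sqrt k.$$

Thus $\liminf_n\mathbb P(t_n^-\le\hat t\le t_n^+)\to1$ as $M\to\infty$. We claim that

$$\mu(\hat t)-\mu(t_n),\qquad\Pi_n(\hat t)-\pi(t_n),\qquad\Xi_n(\hat t)-\Xi_n(t_n)\quad\text{are all }o_{\mathbb P}(k^{-1/2}).\tag{4.6}$$

It suffices to prove this on $\{t_n^-\le\hat t\le t_n^+\}$ for each fixed $M$.

For the first difference, write $\bar F(y)\mu(y)=\int_0^\infty rz^{r-1}\bar F(y(1+z))\,dz$. By $\mathcal L(\alpha_n)$, uniformly in $z\ge0$ and $|s|\le M/\sqrt k$,

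$$\bar F(t_ne^s(1+z))=\bar F(t_n(1+z))\left\{e^{-s/\gamma}+o(k^{-1/2})(1+z)^{1/(4\gamma)}\right\}.$$

Since $r+1/(4\gamma)<1/\gamma$, Potter's bounds give

$$\int_0^\infty z^{r-1}(1+z)^{1/(4\gamma)}\bar F(t_n(1+z))\,dz=O(\bar F(t_n)).$$

Integrating the expansion, and dividing by its value at $z=0$, yields $\mu(t_ne^s)=\mu(t_n)+o(k^{-1/2})$ uniformly in $s$.

For the second difference, $\Pi_n$ is monotone and $\Pi_n(t_n^\pm)-\pi(t_n^\pm)=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(k^{-1/2})$. With $y=t_n^-$ and $s=2M/\sqrt k$,

$$\pi(t_n^-)-\pi(t_n^+)=\int_0^1r(1-z)^{r-1}\{\bar F(yz)-\bar F(yze^s)\}\,dz.$$

By $\mathcal L(\alpha_n)$, the integral over $[1/2,1]$ is $O(k^{-1/2}\bar F(y/2))$. On $[0,1/2]$ the weight is bounded, and a change of variable bounds the integral by $C(1-e^{-s})\int_0^{1/2}\bar F(yz)\,dz$. Both parts are $o(k^{-1/2})$.

By (4.1), the third difference is $O(k^{-1/2})\,\Xi_n(t_n)$, and $\Xi_n(t_n)\xrightarrow{\mathbb P}0$ by Lemma 5. This proves (4.6).

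*Step 2: a convolution formula.* Set

$$w_n=\frac k{\alpha_nm\mu(t_n)}\to1,\qquad Q_n=\sqrt k\left[w_n\{1-\pi(t_n)+\Xi_n(t_n)\}-1\right].$$

Note that $Q_n$ does not depend on $x$. Divide the inequality of Lemma 1 by $m\mu(t_n)$. On $\{\hat t>0\}$, the event $\{\sqrt k(\hat\gamma-\gamma_n)\ge x\}$ becomes

$$\frac jm\,\frac{\mu(\hat t)}{\mu(t_n)}\left(1+\frac{\sigma_pW_n}{\sqrt j}\right)\ge w_n\{1-\Pi_n(\hat t)+\Xi_n(\hat t)\}.$$

By (4.6), and since $\sigma_p/\sqrt g=\kappa_p\sqrt{v_p(\gamma)}$, this reads

$$\sqrt{v_p(\gamma)}\,W_n-Q_n/\kappa_p+o_{\mathbb P}(1)\ge x.$$

The variable $Q_n$ involves only the negative observations, so on $\{\hat t>0\}$ it coincides with an $\mathcal F_j$-measurable variable. Lemma 4 and the boundedness of the Gaussian density then give, for every $x$,

$$\mathbb P\left(\sqrt k(\hat\gamma-\gamma_n)\ge x\right)=\mathbb P\left(\sqrt{v_p(\gamma)}\,Z-Q_n/\kappa_p\ge x\right)+o(1),\tag{4.7}$$

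where $Z$ is standard normal and independent of $Q_n$.

*Step 3: the equivalence.* The Gaussian characteristic function has no zero. By (4.7) and Lévy's continuity theorem, (3.4) is therefore equivalent to $Q_n\xrightarrow{\mathbb P}-\kappa_pb$. By Lemma 5 ii), this requires (3.3). Now

$$\mathbb E[(Y/t_n-1)_+^r]=m\mu(t_n)/n,\qquad\mathbb E[(1-Y^{[n]}/t_n)_+^r]=1-\pi(t_n)+\xi_n,$$

so that

$$1+\beta_n(t_n)=\frac{\alpha_ng_p(\gamma_n)\mu(t_n)}{1-\pi(t_n)+\xi_n}.\tag{4.8}$$

Under (3.3), Lemma 5 ii) thus gives

$$Q_n=\sqrt k\left\{\frac1{1+\beta_n(t_n)}-1\right\}+o_{\mathbb P}(1).$$

This tends to $-\kappa_pb$ if and only if $\sqrt k\,\beta_n(t_n)\to\kappa_pb$, which proves the first statement.

*Step 4: existence of a centring.* Let $t_n^*$ be the $L^p$-quantile of level $\alpha_n$ of $Y^{[n]}$. For large $t$, $\beta_n(t)$ has the sign of $t_n^*-t$. For fixed $\theta\in(0,1/r)$, choose $t_n(\theta)$ with $\bar F(t_n(\theta))=(1-\alpha_n)g_p(\theta)$. Identity (4.8), with $\theta$ in place of $\gamma_n$, and Lemmas 4 and 5 i) give

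$$\beta_n(t_n(\theta))\to g_p(\theta)/g-1.$$

Hence $t_n(\gamma-\eta)<t_n^*<t_n(\gamma+\eta)$ eventually, for every small $\eta>0$. It follows that $\gamma_n=g_p^{-1}(\bar F(t_n^*)/(1-\alpha_n))\to\gamma$, and $\beta_n(t_n^*)=0$. The second statement now follows from the first. ∎

#### 4.2.5 Proofs of Corollaries 4–6

*Proof of Corollary 4.* For $s>0$, Karamata's theorem gives

$$\mathbb E[1\wedge(Y_-/y)^s]=y^{-\min(s,1/\gamma_\ell)+o(1)}\quad\text{as }y\to\infty.$$

The expectation in (3.3) is $n$ times this quantity, with $s=2r$ and $y=(n/\sqrt k)^{1/r}q_n=n^{\chi+o(1)}$. Since $2r\chi>1$, it tends to $0$ if $\gamma_\ell<\chi$ and to $\infty$ if $\gamma_\ell>\chi$.

For (3.2), take $s=r$ and $y=n^{1/r}q_n=n^{\chi'+o(1)}$, where $\chi'=1/r+(1-\zeta)\gamma\ge\chi$. Since $r\chi'>1$, (3.2) holds if $\gamma_\ell<\chi$. Apply Theorem 2. ∎

*Proof of Corollary 5.* Lemma 3 gives $\mathcal L(\alpha_n)$. For every $\eta>0$, the ratio in $\mathcal C_2$ is bounded in absolute value by $Cz^{-1/\gamma+\eta}$ for $z\ge1$ and large $y$ (de Haan and Ferreira, 2006, Theorem B.2.18). Moreover, $A(1/\bar F(t_n))\sim g^{-\rho}A(n/k)$. Dominated convergence in the integral formula for $\mu$ gives

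$$g\mu(t_n)=1+(K_p+o(1))A(n/k).\tag{4.9}$$

By (4.8), $1+\beta_n(t_n)=g\mu(t_n)/(1-\Delta_n/\alpha_n)$. Thus $\sqrt k\,\beta_n(t_n)\to\kappa_pb$ if and only if $\sqrt k\Delta_n\to\kappa_pb-\lambda K_p$. Apply Theorem 2 with $\gamma_n=\gamma$. ∎

*Proof of Corollary 6.* On $\{\hat t>0\}$, $\check N_n\le j$ if and only if $T_j\ge k$. For i), repeat Steps 1 and 2 of the proof of Theorem 1 with $k$ in place of $c_j$ and $D=0$.

For ii), repeat Steps 1 and 2 of the proof of Theorem 2 with $\gamma_n=\gamma$. Only the first difference in (4.6) is needed, and it does not involve the left tail. Formula (4.7) then holds for $\check\gamma^{(p)}_{\alpha_n}$ with the deterministic quantity $Q_n=\sqrt k\{1/(g\mu(t_n))-1\}$, which tends to $-\lambda K_p$ by (4.9). ∎

## References

Chen, Z. (1996). Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. *Statistics & Probability Letters*, 29:107–115.

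Daouia, A., Girard, S., and Stupfler, G. (2019). Extreme M-quantiles as risk measures: from $L^1$ to $L^p$ optimization. *Bernoulli*, 25(1):264–309.

David, H. T. (1962). The sample mean among the moderate order statistics. *Annals of Mathematical Statistics*, 33(3):1160–1166.

Davison, A. C., Padoan, S. A., and Stupfler, G. (2023). Tail risk inference via expectiles in heavy-tailed time series. *Journal of Business & Economic Statistics*, 41(3):876–889.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Feller, W. (1949). Fluctuation theory of recurrent events. *Transactions of the American Mathematical Society*, 67:98–119.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley.

Girard, S., Stupfler, G., and Usseglio-Carleve, A. (2020). An $L^p$-quantile methodology for estimating extreme expectiles. Preprint hal-02311609v3.

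Girard, S., Stupfler, G., and Usseglio-Carleve, A. (2021). Extreme $L^p$-quantile kernel regression. In *Advances in Contemporary Statistics and Econometrics*, pages 197–219. Springer.

Girard, S., Stupfler, G., and Usseglio-Carleve, A. (2022). On automatic bias reduction for extreme expectile estimation. *Statistics and Computing*, 32:64.

Gnedenko, B. V. and Kolmogorov, A. N. (1954). *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Annals of Statistics*, 3(5):1163–1174.

Holzmann, H. and Klar, B. (2016). Expectile asymptotics. *Electronic Journal of Statistics*, 10(2):2355–2371.

Newey, W. and Powell, J. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55(4):819–847.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

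Reiss, R.-D. (1989). *Approximate Distributions of Order Statistics*. Springer.

Segers, J. (2001). Residual estimators. *Journal of Statistical Planning and Inference*, 98:15–27.

Stupfler, G. and Usseglio-Carleve, A. (2023). Composite bias-reduced $L^p$-quantile-based estimators of extreme quantiles and expectiles. *Canadian Journal of Statistics*, 51(2):704–742.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association*, 73(364):812–815.
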